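# All-or-nothing influence in high-dimensional model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the exact limiting distribution of the influence of an observation on best subset selection when the predictors far outnumber the observations. The predictors are Gaussian, with covariance eigenvalues bounded away from zero and infinity. The model size is $o(n)$ and at least twice the true size, the logarithm of the number of models is proportional to the sample size $n$, and selection is assumed to retain the true predictors. On clean data, deleting one observation then replaces either almost none or almost all of the other selected variables. The fraction of observations of the second kind converges to an explicit, nondegenerate random variable in $(0,1)$. We also obtain the limit of Cook's distance after selection, jointly for single observations and groups of fixed size. The likelihood ratio statistic between the best model and its best distant rival converges to $\chi^2(2)$. These last two limits hold for any nonsingular covariance matrix and any such exponential family of small correct models whose best fit attains the union bound to first order. The errors may have any fixed density with mean zero and finite variance.

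## 1. Introduction

Case deletion is the standard way to ask whether a regression analysis rests on a few observations. For least squares in a fixed model, Cook [6] measured the resulting change in the coefficient estimate. On clean data his distance is of order $1/n$, so a large value points to an unusual observation. When the number of predictors $p$ far exceeds $n$, the model is itself chosen from the data, and a deletion may change that choice. To read a diagnostic in this setting, one needs its distribution when nothing is wrong with the data.

Zhao, Leng, Li and Wang [21] raised this problem. They regarded the distribution of a Cook's distance that involves variable selection as analytically out of reach. They therefore measured influence on the marginal correlations, for which they found a $\chi^2(1)$ limit as $p\to\infty$. Their approach was extended to multiple outliers in [22]. Direct diagnostics for the LASSO, including the number of changed selections, were proposed in [15]. For general selectors, [20] describes that number by binomial mixtures, with a mixing law that has to be fitted. Cui [7] obtained the limiting distribution of influence for convex ridge-regularized estimators with $p\asymp n$, and lists nonconvex problems and group deletion as open directions.

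Best subset selection is the basic nonconvex problem. Breiman [3] argued that it is unstable, and its landscape has been studied by the nonrigorous replica method [14]. Limit laws are known for the largest sample correlation, including the case $\log p\asymp n$ [4]. They are also known for the best spurious fit by $k$ variables when $k\log p$ is a small power of $n$ [10]. For binary coefficients, [11] proves an all-or-nothing transition for recovery of the true support. None of these works gives the distribution of the effect of a deletion.

In this article we find that distribution for Gaussian designs in the regime $k\log(p/k)\asymp n$, $k=o(n)$, where ultrahigh-dimensional behavior begins [19]. An example is $p\sim n^{1+\gamma}$ with a few large true coefficients and the customary screening size $k=\lfloor n/\log n\rfloor$ of [9].

Our first contribution is an all-or-nothing law. In the example, a deletion either leaves the selected model essentially intact or replaces essentially all its spurious variables. We compute the probability of each outcome, the joint law for groups of fixed size, and the limit of the fraction of observations that overturn the model. This fraction is positive and stays random.

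Our second contribution is that the law of Cook's distance is universal. We allow any nonsingular covariance matrix and any family of $e^{\gamma n+o(n)}$ correct models of size $o(n)$. The only further condition is that the smallest residual sum of squares attains its union bound up to $o(n)$. This crude information determines the competition among the best models at scale $O(1)$: their gaps are asymptotically those of Derrida's random energy model [8].

Our third contribution is the method. An exact identity forces competing models to have either coincident or orthogonal estimation errors. We then describe one observation in two ways, as added and as deleted, and the two descriptions identify the gaps. Identifying a Poisson process by its response to independent increments is an idea of Liggett [13] and of Ruzmaikina and Aizenman [16], applied to extremes by Biskup and Louidor [1]. We prove the two-sided version that is needed here.

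Section 2 presents the general theory and its consequences for diagnosis. Section 3 treats best subset selection, Section 4 allows nonnormal errors, and Section 5 concludes. All proofs are in the Appendix.

## 2. Influence after model selection

### 2.1. Linear models and Cook's distance

Consider the model
$$Y_i=\mathbf X_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
with $n\times p$ design matrix $\mathbf X$ and true support $S_*=\{j:\beta_j\ne0\}$. Let $\mathcal S$ be a deterministic family of subsets of $\{1,\dots,p\}$. For $S\in\mathcal S$, write $\hat\beta_S\in\mathbb R^p$ for the least squares estimate and $\mathrm{RSS}(S)$ for its residual sum of squares. The selected model $\hat S$ minimizes $\mathrm{RSS}$ over $\mathcal S$, and $\hat\beta=\hat\beta_{\hat S}$.

For a set $I$ of observations, let $\hat S^{(I)}$ and $\hat\beta^{(I)}$ be obtained by repeating both selection and estimation without $I$. Cook's distance after selection is
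$$D_I=\frac{\|\mathbf X(\hat\beta^{(I)}-\hat\beta)\|^2}{|\hat S|\,\hat\sigma^2},\qquad \hat\sigma^2=\frac{\mathrm{RSS}(\hat S)}{n-|\hat S|}.\tag{2.2}$$
We write $i$ in place of $\{i\}$.

### 2.2. Rival models

Many models differ from $\hat S$ only slightly. To set them aside, define
$$d(S,T)=\|\mathbf X(\hat\beta_S-\hat\beta_T)\|^2/\mathrm{RSS}(\hat S)$$
and fix $\delta>0$. Put $S_1=\hat S$. Given $S_1,\dots,S_j$, let $S_{j+1}$ minimize $\mathrm{RSS}$ among the models $S$ with $d(S,S_l)>\delta$ for all $l\le j$, if there are any. We call $S_1,S_2,\dots$ the *rivals*. Let
$$\hat J_I=\min\{j:d(\hat S^{(I)},S_j)\le\delta\}$$
be the rival that takes over when $I$ is deleted. We say that $I$ *overturns* the selection if $\hat J_I\neq1$.

### 2.3. Theoretical properties

We let $n\to\infty$, with $p$, $\beta$, $\Sigma$ and $\mathcal S$ depending on $n$, under the following conditions.

- **(C.1)** The $\mathbf X_i\sim N_p(0,\Sigma)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are all independent, and $\Sigma$ is nonsingular.
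- **(C.2)** Every $S\in\mathcal S$ contains $S_*$ and has size at most $k=o(n)$. Also $n^{-1}\log|\mathcal S|\to\gamma\in(0,\infty)$.
- **(C.3)** $\mathrm{RSS}(\hat S)/\|\varepsilon\|^2\to t:=e^{-2\gamma}$ in probability.

Under (C.1) and (C.2), ties have probability zero, and a union bound shows that the ratio in (C.3) is at least $t-o_p(1)$. Condition (C.3) says that this bound is attained. It can be checked by exhibiting one good model, as we do for best subset selection. From now on, $\delta$ is any fixed number in $(0,2(1-t))$.

The theory starts from two identities. Define the in-sample and out-of-sample errors
$$\mu_S=\mathbf X(\hat\beta_S-\beta),\qquad u_S=\Sigma^{1/2}(\hat\beta_S-\beta).$$
For $\lambda>0$, let $\langle\cdot\rangle$ denote the average over models $S,T$ drawn independently with probabilities proportional to $\exp\{-\lambda\,\mathrm{RSS}/2\}$.

**Proposition 1.** *Suppose that (C.1) holds with $\sigma=1$, and that every $S\in\mathcal S$ contains $S_*$ and has size at most $n-2$. Then*
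$$\frac\lambda2E\langle\|\mu_S-\mu_T\|^2\rangle=E\langle\|\mu_S\|^2-|S|\rangle,\tag{2.3}$$
$$\frac\lambda2E\langle\|\mu_S-\mu_T\|^2\,u_S^\top u_T\rangle=E\langle(n-|S|-1)\|u_S\|^2-\|\mu_S\|^2\rangle.\tag{2.4}$$

Identity (2.3) is Stein's formula for exponential weights [12]. As $\lambda\to\infty$ it gives the search degrees of freedom [17]. Identity (2.4) weights the same quantity by the inner product of the competing errors. We show that its right side is $o(n)$ under (C.3), and that the inner products are asymptotically nonnegative. Almost all the search degrees of freedom therefore come from switches between models with orthogonal errors. This leads to a complete description of the set
$$\mathcal A_K=\{S\in\mathcal S:\mathrm{RSS}(S)\le\mathrm{RSS}(\hat S)+2K\}.$$

**Proposition 2.** *Suppose that (C.1)–(C.3) hold with $\sigma=1$, and fix $K$. With probability tending to one, the relation $d(S,T)\le\delta$ splits $\mathcal A_K$ into equivalence classes, whose best members are the rivals in $\mathcal A_K$. The following limits hold in probability, uniformly over $S,T\in\mathcal A_K$.*

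1. *$\|u_S\|^2\to1-t$. Within a class, $\|u_S-u_T\|\to0$. Across classes, $u_S^\top u_T\to0$ and $d(S,T)\to2(1-t)$.*
2. *If $z$ is a standard normal vector independent of the data, then $z^\top(u_S-u_T)\to0$ within classes.*

*The number of classes is $O_p(1)$.*

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$.

**Theorem 1.** *Suppose that (C.1)–(C.3) hold. For each fixed $N$, the rivals $S_1,\dots,S_N$ exist with probability tending to one, and*
$$\Big(n\log\frac{\mathrm{RSS}(S_j)}{\mathrm{RSS}(S_1)}\Big)_{j\le N}\ \xrightarrow{d}\ \Big(2\log\frac{\Gamma_j}{\Gamma_1}\Big)_{j\le N}.$$
*In particular, $n\log\{\mathrm{RSS}(S_2)/\mathrm{RSS}(S_1)\}\xrightarrow{d}\chi^2(2)$.*

This limit is free of $\Sigma$, $\mathcal S$, $\gamma$ and $\delta$. To describe deletions, let $\xi_i$ and $\zeta_{ij}$ be independent standard normal variables, independent of $\Gamma=(\Gamma_j)$. Set
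$$U_{ij}=\sqrt t\,\xi_i+\sqrt{1-t}\,\zeta_{ij},\qquad J_I=\arg\min_{j\ge1}\Big\{2\log\Gamma_j-\sum_{i\in I}U_{ij}^2\Big\}.\tag{2.5}$$
Almost surely, $\Gamma_j\sim j$ and the sum in (2.5) is at most $\{2(1-t)+o(1)\}\log j$. The minimum is thus attained, and it is unique.

**Theorem 2.** *Suppose that (C.1)–(C.3) hold. Fix $\ell$, and let $I$ range over the nonempty subsets of $\{1,\dots,\ell\}$. Jointly with the convergence in Theorem 1,*
$$\big((\varepsilon_i/\sigma)_{i\le\ell},(\hat J_I)_I\big)\xrightarrow{d}\big((\xi_i)_{i\le \ell},(J_I)_I\big).$$
*Moreover, $\|\Sigma^{1/2}(\hat\beta^{(I)}-\hat\beta_{S_{\hat J_I}})\|/\hat\sigma\to0$ in probability, and*
$$\frac{|\hat S|}{n}D_I=2(1-t)\,1\{\hat J_I\ne1\}+o_p(1).\tag{2.6}$$

So a deletion of fixed size moves the estimate to one of the rivals. Formula (2.5) also quantifies masking, since $J_1=J_2=1\ne J_{\{1,2\}}$ has positive probability.

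### 2.4. Influence diagnosis

Let $\Pi_n=n^{-1}\#\{i:\hat J_i\ne1\}$ be the fraction of observations that overturn the selection. Let $\pi(y)=P(J_1\ne1\mid\xi_1=y)$ be the limiting chance that an observation with standardized error $y$ does so.

**Corollary 1.** *Suppose that (C.1)–(C.3) hold.*

1. *$\Pi_n\xrightarrow{d}\Pi:=P(J_1\ne1\mid\Gamma)$. Almost surely $0<\Pi<1$, and the support of $\Pi$ contains both $0$ and $1$.*
2. *With $U,U'$ independent $N(\sqrt t\,y,1-t)$ variables,*
$$\pi(y)=1-E\Big[\frac1{E\{e^{(U'^2-U^2)_+/2}\mid U\}}\Big].\tag{2.7}$$
3. *We have $0<\pi(y)<1$ for all $y$, and $\pi(y)\to1$ as $|y|\to\infty$. The mean $E\Pi=E\pi(\xi_1)$ tends to $0$ as $\gamma\to0$ and to $1$ as $\gamma\to\infty$.*

A positive fraction of clean observations therefore have Cook's distance about $2(1-t)n/|\hat S|$, which diverges. Such a value is by itself no evidence of contamination. The fraction obeys no law of large numbers, because all $n$ deletions act on the same gaps between the rivals.

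### 2.5. A comparison with the marginal measure

Take $\beta=0$ and let the eigenvalues of $\Sigma$ be bounded away from zero and infinity. The proof of Theorem 1 in [21] shows that the marginal influence measure $\mathcal D_i$ of that paper satisfies $n^2\mathcal D_i=\varepsilon_i^2/\sigma^2+o_p(1)$. Under (C.1)–(C.3), Theorem 2 then gives
$$\big(n^2\mathcal D_1,\,1\{\hat J_1\ne1\}\big)\xrightarrow{d}\big(\xi_1^2,\,1\{J_1\ne1\}\big).$$
Thus $\pi$ is the exact link between marginal influence and influence on selection. A very large marginal measure makes an overturn nearly certain, which supports the proposal of [21]. The converse fails, since $\pi(0)>0$. Any diverging threshold for $n^2\mathcal D_i$ flags $o_p(n)$ observations, and so misses almost all of those that overturn the model.

## 3. Best subset selection

Now let $\hat S$ and $\hat S^{(I)}$ be the best among *all* subsets of size $k$. Write $k'=k-|S_*|$.

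- **(C.4)** The eigenvalues of $\Sigma$ are bounded away from zero and infinity. Also $|S_*|\le k/2$, $k=o(n)$ and $k'\log(p/k')/n\to\gamma\in(0,\infty)$.
- **(C.5)** $P(S_*\subset\hat S^{(I)})\to1$ for each fixed finite $I$, including the empty set.

Condition (C.5) is the sure screening property of [9]. It is automatic if $\beta=0$.

**Theorem 3.** *Suppose that (C.1) and (C.4) hold.*

1. *The family $\mathcal S=\{S\supset S_*:|S|=k\}$ satisfies (C.2) and (C.3).*
2. *Condition (C.5) holds if $\min_{j\in S_*}|\beta_j|\ge C_0\sigma$, where $C_0$ depends only on $\gamma$ and the eigenvalue bounds.*
3. *Under (C.5), Theorems 1 and 2 and Corollary 1 apply to best subset selection, with rivals taken from $\mathcal S$. In addition, for each fixed $I$,*
$$|\hat S\setminus\hat S^{(I)}|/k'=1\{\hat J_I\ne1\}+o_p(1).\tag{3.1}$$
*The empirical distribution of the $n$ numbers $|\hat S\setminus\hat S^{(i)}|/k'$ converges in distribution to the random law with mass $1-\Pi$ at $0$ and mass $\Pi$ at $1$.*

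When $|S_*|=o(k)$, as in the example of Section 1, a fraction $\Pi_n+o_p(1)$ of the leave-one-out models share only $o(k)$ variables with the model selected from the full data.

## 4. Extension to nonnormal errors

The proofs use normal errors, but the rotation invariance of the design allows this assumption to be removed afterwards.

**Theorem 4.** *In (C.1), let the $\varepsilon_i/\sigma$ instead have any fixed density with mean zero and variance one. Then Theorems 1–3 and Corollary 1 remain true, with the $\xi_i$ drawn from that density.*

The function $\pi$ is therefore the same for all these error distributions. Heavy tails change only the values at which it is evaluated.

## 5. Conclusion

In the regime studied here, high dimensionality makes influence on selection tractable, as it did for marginal correlations in [21]. Several questions remain. We assume Gaussian predictors and the retention of all true variables, so weak signals are not covered. We do not treat $k\asymp n$, or sequences along which $n^{-1}\log|\mathcal S|$ tends to zero or infinity. Finally, the proof gives no rate of convergence, and we have not examined the accuracy of the limits in finite samples.

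## Appendix

We first outline the argument. Lemma 1 describes nearly optimal models by first moment bounds. Lemma 2 combines it with Proposition 1. Lemma 3 deduces that, along a small random perturbation of the response, the optimal value can bend only at a switch between orthogonal models. Proposition 2 follows by steering the perturbation toward chosen models. We then compare addition with deletion to prove Theorems 1 and 2.

Take $\sigma=1$ and $Z=\mathbf X\Sigma^{-1/2}$, which has independent standard normal entries. Let $V_S$ be the image under $\Sigma^{1/2}$ of the vectors supported on $S$. With $Q_S$ an orthonormal basis of $V_S$, put
$$G_S=Q_S(Q_S^\top Z^\top ZQ_S)^{-1}Q_S^\top,\qquad P_S=ZG_SZ^\top .$$
Since $S\supset S_*$, we have $u_S=G_SZ^\top\varepsilon$ and $\mu_S=P_S\varepsilon$, and the residual is $r_S=\varepsilon-\mu_S$. Define
$$E_S=\tfrac12\{\mathrm{RSS}(S)-\mathrm{RSS}(\hat S)\},\qquad a=\{nt(1-t)\}^{-1/2},\qquad m_S=a(t\varepsilon-r_S),$$
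$$q_{ST}=m_S^\top m_T,\qquad s_{ST}=u_S^\top u_T,\qquad\mathcal N=\{S:E_S\le\sqrt n\}.$$
Positive constants $c,C$ do not depend on $n$ and may change from line to line. Lemmas 1–3 assume (C.1)–(C.3).

We use Gaussian concentration, Bernstein's inequality, Sudakov's minoration and the Sudakov–Fernique inequality [18]. We also use two facts about an $n\times j$ standard normal matrix with $j\le n/2$. Its singular values lie within $\sqrt j+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [18]. The smallest one is below $x\sqrt n$ with probability at most $(Cx)^{n/2}$ [5].

**Lemma 1.** *Each moment of $\max_S\|nG_S\|$ is bounded for large $n$. There are $c,C$ such that, for each small $\eta>0$, the following hold outside an event whose probability is exponentially small in $n$.*

*(a) For all $S,T\in\mathcal S$, $u\in V_S+V_T$ and $x\in\mathbb R$,*
$$c(x^2+\|u\|^2)\le\|x\varepsilon+Zu\|^2/n\le C(x^2+\|u\|^2).$$

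*(b) $|\mathcal N|\le e^{\eta n}$. For $S\in\mathcal N$, the numbers $\|\varepsilon\|^2/n$, $\|r_S\|^2/n$, $\|u_S\|^2$ and $\|m_S\|^2$ are within $\eta$ of $1$, $t$, $1-t$ and $1$, respectively.*

*(c) $q_{ST}^2\le Cs_{ST}+\eta$ for all $S,T\in\mathcal N$.*

*Proof.* The moment bound and (a) follow from the two singular value bounds and a union bound over $|\mathcal S|^2$ pairs.

*Part (b).* Under (a), all $\|u_S\|$ are at most a constant $C$. Then $\mathrm{RSS}(\hat S)^{1/2}$ equals $\min_S\min_{u\in V_S,\|u\|\le C}\|\varepsilon-Zu\|$, which is a Lipschitz function of $(\varepsilon,Z)$ with bounded constant. By concentration and (C.3), any fixed deviation of $\mathrm{RSS}(\hat S)/n$ from $t$ has exponentially small probability.

The ratio $\mathrm{RSS}(S)/\|\varepsilon\|^2$ is independent of $Z$ and has the $\mathrm{Beta}((n-|S|)/2,|S|/2)$ law. Since $k=o(n)$, Chernoff's bound gives
$$P\{\mathrm{RSS}(S)\le x\|\varepsilon\|^2\mid Z\}\le x^{n/2}e^{o(n)}\quad\text{for fixed }x\in(0,1).\tag{A.1}$$
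The expected number of models with ratio at most $t+\eta_1$ is thus at most $e^{C\eta_1n}$. By independence and a union bound, for all these models the singular values of $ZQ_S/\sqrt n$ lie within $C\sqrt{\eta_1}$ of one, outside an exponentially rare event. Hence $\|u_S\|^2=\|\mu_S\|^2/n+O(\sqrt{\eta_1})$. Now use Markov's inequality, $\|\mu_S\|^2=\|\varepsilon\|^2-\|r_S\|^2$ and $\varepsilon^\top r_S=\|r_S\|^2$, and take $\eta_1$ small.

*Part (c).* In each $V_S$ take an $\eta$-net of the sphere of radius $\sqrt{1-t}$, with $e^{o(n)}$ points. There are $t^{-n}e^{o(n)}$ pairs $u,u'$ of net points in all. Fix one pair and put
$$s=u^\top u',\qquad \rho=\varepsilon-Zu,\qquad \rho'=\varepsilon-Zu'.$$
Condition on $\varepsilon$, with $|\|\varepsilon\|^2/n-1|\le\eta$. A Gaussian integral gives
$$E\exp\{-(\rho_i^2+\rho_i'^2)/(2t)\}=t(1-s^2)^{-1/2}\exp\{-\varepsilon_i^2/(1+s)\}.$$
Therefore
$$P\{\max(\|\rho\|^2,\|\rho'\|^2)\le n(t+C\eta)\}\le t^ne^{n\psi(s)+C'\eta n},\qquad\psi(s)=\frac s{1+s}-\frac12\log(1-s^2).\tag{A.2}$$
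On $|s|\le1-t$ we have $\psi(s)\le s/2$ for $s\le0$ and $\psi(s)\le Cs$ for $s\ge0$. By a union bound, the event in (A.2) occurs only for pairs with $s\ge-C\eta$.

Under the exponential tilt used in (A.2), the pairs $(\rho_i,\rho_i')$ are independent and normal. Both means equal $t\varepsilon_i/(1+s)$, the variances are bounded, and the covariance is $O(|s|)$. So $\rho^\top\rho'/n$ has tilted mean $t^2+O(|s|+\eta)$. By Bernstein's inequality, also requiring a deviation $x$ from this mean multiplies the bound (A.2) by $2e^{-cn\min(x,x^2)}$. A second union bound shows that every pair for which the event in (A.2) occurs satisfies
$$(\rho^\top\rho'/n-t^2)^2\le C(s_++\eta).$$

By (a) and (b), any $S,T\in\mathcal N$ have net points within $C\eta$ of $u_S,u_T$ for which that event occurs. Also $t(1-t)q_{ST}=r_S^\top r_T/n-t^2+O(\eta)$. This proves (c) after rescaling $\eta$. ∎

Let $g\in\mathbb R^n$ and $z\in\mathbb R^p$ be standard normal and independent of the data. Since $|\mathcal N|=e^{o_p(n)}$ and $k=o(n)$, chi-square tail bounds give
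$$\max_{S\in\mathcal N}\|P_Sg\|^2/n=o_p(1),\qquad\max_{S\in\mathcal N}z^\top G_Sz=o_p(1).\tag{A.3}$$
Part (a) also implies, for all $S,T$,
$$c\|u_S-u_T\|\le\|m_S-m_T\|\le C\|u_S-u_T\|,\qquad\|m_S+m_T\|\ge c,\qquad\|m_S\|\le C.\tag{A.4}$$

**Proof of Proposition 1.** The weights are proportional to $\exp(\lambda\|\mu_S\|^2/2)$. The function $\|\mu_S\|^2/2$ has gradient $\mu_S$ in $\varepsilon$ and gradient $r_Su_S^\top$ in $Z$. Gaussian integration by parts in $E\{\varepsilon^\top\langle\mu_S\rangle\}$ gives (2.3).

For (2.4), integrate by parts in $Z$ with the matrix field $\langle\mu_Su_S^\top\rangle$, whose inner product with $Z$ is $\langle\|\mu_S\|^2\rangle$. This field is smooth on almost every coordinate line. Its derivatives are bounded by a polynomial in $\|\varepsilon\|$ times $\max_S\|G_S\|$, which is integrable when $|S|\le n-2$. Dropping the subscript $S$,
$$\frac{\partial\mu_i}{\partial Z_{il}}=(1-P_{ii})u_l+(ZG)_{il}r_i,\qquad\frac{\partial u_l}{\partial Z_{il}}=G_{ll}r_i-(ZG)_{il}u_l.$$
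We have $r^\top ZG=0$, $\mu^\top r=0$ and $GZ^\top\mu=u$. The divergence of $\mu u^\top$ is therefore $(n-|S|-1)\|u\|^2$.

Differentiating the weights contributes $\lambda/2$ times the average of
$$\operatorname{tr}\{(\mu_Su_S^\top-\mu_Tu_T^\top)^\top(r_Su_S^\top-r_Tu_T^\top)\}=-(\mu_S^\top r_T+\mu_T^\top r_S)s_{ST}=-\|\mu_S-\mu_T\|^2s_{ST}.$$
Adding the two contributions proves (2.4). ∎

**Lemma 2.** *Uniformly in $\lambda\in[n^2,2n^2]$, we have $(\lambda/n)E\langle\|\mu_S-\mu_T\|^2|s_{ST}|\rangle\to0$.*

*Proof.* Models outside $\mathcal N$ have total weight at most $|\mathcal S|e^{-\lambda\sqrt n}$. By the moment bound in Lemma 1, these models and the exceptional event of that lemma contribute $o(1)$ to each expectation, even after multiplication by $\lambda$. Lemma 1(b) then shows that the right side of (2.4) is $O(\eta n)$. On $\mathcal N$, Lemma 1(c) gives $|s_{ST}|\le s_{ST}+C\eta$. The right side of (2.3) is at most $n$. The quantity in the statement is thus at most $C\eta+o(1)$, and $\eta$ is arbitrary. ∎

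We next perturb the errors to $\varepsilon+av$. Define
$$F_S(v)=v^\top m_S+a^2\|P_Sv\|^2/2-E_S.$$
This differs from $\|P_S(\varepsilon+av)\|^2/2$ by an affine function of $v$ that does not depend on $S$.

Let $g,g'\in\mathbb R^n$ be independent standard normal vectors, independent of the data. Let $h,h'$ be functions of the data with norms bounded by a constant. For $|w|\le W$, with $W$ fixed, put
$$v(w)=g+h+w(g'+h'),\qquad\phi(w)=\max_SF_S(v(w)),\qquad\mathcal W(w)=\{S:F_S(v(w))\ge\phi(w)-1\}.$$

**Lemma 3.** *Fix $\theta\in(0,1)$. Let $\mathcal B$ be the event that $s_{ST}\ge\theta$ for all $|w|\le W$ and all $S,T\in\mathcal W(w)$. Then*
$$\{\phi(W)+\phi(-W)-2\phi(0)\}1_{\mathcal B}=o_p(1).$$

*Proof.* Let $\lambda=n^2$ and $\phi_\lambda(w)=\lambda^{-1}\log\sum_Se^{\lambda F_S(v(w))}$, so that $|\phi_\lambda-\phi|\le C/n$. Write $b=g'+h'$. A superscript $w$ marks quantities computed from the errors $\varepsilon^w=\varepsilon+av(w)$. Then
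$$\phi_\lambda''(w)=a^2\langle\|P_Sb\|^2\rangle^w+\frac{\lambda a^2}2\big\langle\{b^\top(\mu^w_S-\mu^w_T)\}^2\big\rangle^w.$$
Insert the factor $|s^w_{ST}|$ in the second average, and let $\mathcal I$ be the integral of the resulting expression over $[-W,W]$. We claim that $\mathcal I=o_p(1)$.

Suppose first that $h=h'=0$. Then $\varepsilon^w$ is independent of $Z$ and has i.i.d. normal coordinates of variance $1+a^2(1+w^2)$. With probability tending to one, $\|\varepsilon^w\|^2\le2n$ for all $w$, so we may restrict the integrand to this event. Given $(Z,\varepsilon^w)$, the vector $b$ is then normal with a mean of bounded norm and covariance at most the identity. The conditional mean of the integrand is at most
$$C(k+1)/n+C(\lambda/n)\langle\|\mu^w_S-\mu^w_T\|^2|s^w_{ST}|\rangle^w.$$
Lemma 2, applied after rescaling $\varepsilon^w$, proves the claim in this case.

In general, $\mathcal I$ is the same function of the data and $(g+h,g'+h')$. Given the data, the likelihood ratio of this pair to $(g,g')$ has second moment $\exp(\|h\|^2+\|h'\|^2)$, which is bounded. The claim follows from the Cauchy–Schwarz inequality.

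Uniformly in $S$ and $w$, we have $\|u_S^w-u_S\|\le a\|G_S\|^{1/2}\|v(w)\|=O_p(n^{-1/2})$. So on $\mathcal B$, apart from an event of vanishing probability, all pairs in $\mathcal W(w)$ have $s^w_{ST}\ge\theta/2$. The other pairs have total weight at most $2|\mathcal S|e^{-\lambda}$. Hence $\int\phi_\lambda''\le2\mathcal I/\theta+o_p(1)$ on $\mathcal B$. The second difference of $\phi_\lambda$ lies between $0$ and $W\int\phi_\lambda''$, which proves the lemma. ∎

**Proof of Proposition 2.** We proceed in four steps.

*Step 1. Steering the maximizer.* For fixed $\tau$, the vector $\varepsilon+a\tau g$ has the law of $(1+a^2\tau^2)^{1/2}\varepsilon$. Since $\max_S\|P_S\varepsilon\|^2$ is homogeneous of degree two,
$$E\max_S(\tau g^\top m_S-E_S)\le E\max_SF_S(\tau g)=\tfrac12a^2\tau^2E\|\mu_{\hat S}\|^2\le C\tau^2.\tag{A.5}$$
The maximum on the left is at least $\tau g^\top m_{\hat S}$, so it is $O_p(1)$.

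Let $S,T\in\mathcal A_K$ be chosen from the data, and assume that either $W=1$ or $S=T$. Put
$$x(w)=\{(1-w)m_S+(1+w)m_T\}/2.$$
For a constant $L$, choose $h,h'$ so that $h+wh'=Lx(w)$. We set $h=h'=0$ where (A.4) fails or no pair has been chosen.

Fix $\alpha>0$. Apply (A.5) at $w=\pm W$, use convexity in $w$, and bound $\|P_Rv\|$ by $\|v\|$. This gives a constant $B=B(\alpha,K,W)$, *not depending on $L$*, with the following property. With probability at least $1-\alpha-o(1)$, for all $w$ and all $R\in\mathcal S$,
$$F_R(v(w))\le Lx(w)^\top m_R-E_R/2+B,\qquad\phi(w)\ge L\max\{x(w)^\top m_S,x(w)^\top m_T\}-B.\tag{A.6}$$
On this event there is a constant $K'\ge K$ such that every $R\in\mathcal W(w)$ satisfies
$$R\in\mathcal A_{K'},\qquad x(w)^\top m_R\ge\max\{x(w)^\top m_S,x(w)^\top m_T\}-(2B+1)/L.\tag{A.7}$$
In particular, $\|m_R\|=1+o_p(1)$ uniformly.

*Step 2. Two models are close or orthogonal.* Fix $\theta_0\in(0,1/2)$ and a small $\theta>0$. Suppose that the chosen pair has $q_{ST}\le1-\theta_0$, and take $W=1$. By (A.6), up to $o_p(1)$ terms,
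$$\phi(\pm1)\ge L-B,\qquad\phi(0)\le L(1-\theta_0/2)^{1/2}+B.$$
For large $L$ the second difference of $\phi$ exceeds one. By Lemma 3, the event $\mathcal B$ must then fail, except with vanishing probability.

The angle from $x(w)$ to the nearer of $m_S,m_T$ is at most half the angle between them. So for large $L$, except with probability $\alpha+o(1)$, (A.7) yields some $w$ and $R,R'\in\mathcal A_{K'}$ with
$$s_{RR'}<\theta,\qquad\min\{x(w)^\top m_R,x(w)^\top m_{R'}\}\ge\|x(w)\|\Big(\frac{1+q_{ST}}2\Big)^{1/2}-\theta.\tag{A.8}$$
By (A.4), both $\|x(w)\|$ and $1+q_{ST}$ are bounded below by a positive constant. We apply (A.8) twice.

First suppose that $\theta_0\le q_{ST}\le1-\theta_0$. Adding the two lower bounds in (A.8) and using the Cauchy–Schwarz inequality gives $q_{RR'}\ge\theta_0-C\theta-o_p(1)$. But Lemma 1(c) gives $q_{RR'}^2\le C\theta+o_p(1)$, a contradiction for small $\theta$. Since $\alpha$ is arbitrary, the probability that $\mathcal A_K$ contains such a pair tends to zero, for every $K$ and $\theta_0$.

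Next suppose that $q_{ST}\le1/2$ and $s_{ST}\ge\theta_0$. By (A.8), one of $q_{RS},q_{RT}$ exceeds a positive constant. By the preceding paragraph with $K'$ in place of $K$, it is then $1-o_p(1)$. So by (A.4), $u_R$ is within $o_p(1)$ of $u_S$ or $u_T$. The same holds for $u_{R'}$. Hence $s_{RR'}\ge\min(\theta_0,1-t)-o_p(1)$, again a contradiction for small $\theta$.

Together with Lemma 1(c), this shows that uniformly over pairs in $\mathcal A_K$, either $q_{ST}\to1$, or both $q_{ST}\to0$ and $s_{ST}\to0$. Since $d(S,T)=(1-t)\|m_S-m_T\|^2+o_p(1)$, the division into classes and part 1 follow.

*Step 3. The number of classes.* Let $E_g$ denote expectation given the data. If there are $N$ classes, Sudakov's minoration gives
$$E_g\max_S(g^\top m_S-E_S)\ge c\sqrt{\log N}-K.$$
The left side is nonnegative and has bounded mean by (A.5). Thus $N=O_p(1)$.

*Step 4. Each class has vanishing Gaussian width.* Fix $j$ and work on the event that $S=S_j$ exists and lies in $\mathcal A_K$. Fix $\tau\ge2$. Apply Step 1 with $T=S$, $W=(\tau^2-1)^{1/2}$ and $L=4(2B+1)$. By (A.7) and Step 2, all the sets $\mathcal W(w)$ lie in the class $\mathcal C$ of $S$ in $\mathcal A_{K'}$, except with probability $\alpha+o(1)$. Then $\mathcal B$ holds with $\theta=(1-t)/2$.

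For $x\ge0$ define
$$M(x)=E_g\max_{R\in\mathcal C}\{xg^\top(m_R-m_S)-(E_R-E_S)\}.$$
The vectors $m_R-m_S$ are uniformly $o_p(1)$. By (A.3) and Gaussian concentration, at $w=0,\pm W$ the value $\phi(w)$ equals $M(\sqrt{1+w^2})$ plus an affine function of $w$, up to $o_p(1)$. Lemma 3 gives $M(\tau)-M(1)=o_p(1)$.

The function $M$ is convex and nonnegative with $M(0)=0$, so $M(1)\le M(\tau)/2$. Hence $M(\tau)=o_p(1)$, and
$$E_g\max_{R\in\mathcal C\cap\mathcal A_K}g^\top(m_R-m_S)\le\{M(\tau)+K\}/\tau=K/\tau+o_p(1),$$
except with probability $\alpha+o(1)$. As $\alpha$ and $\tau$ are arbitrary, this width tends to zero in probability. By (A.4) and the Sudakov–Fernique inequality, so does the width of the vectors $u_R-u_S$. Symmetry of $z$ and Step 3 now give part 2. ∎

**Proof of Theorems 1 and 2.**

*Step 1. Matching the classes.* Fix $I$, and mark quantities computed without $I$ by a minus sign. The reduced data satisfy (C.1)–(C.3), because deletion lowers $\mathrm{RSS}$ and the union bound from (A.1) still applies. Put $\rho_S=\varepsilon_I-Z_Iu_S^-$ and $H_S=Z_IG_S^-Z_I^\top$. The least squares updating formulas are
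$$(r_S)_I=(\mathrm{Id}+H_S)^{-1}\rho_S,\qquad\mathrm{RSS}(S)=\mathrm{RSS}^-(S)+\rho_S^\top(r_S)_I,\qquad u_S=u_S^-+G_S^-Z_I^\top(r_S)_I.$$
Let $\Delta=\mathrm{RSS}(\hat S)-\mathrm{RSS}^-(\hat S^{(I)})$. Then $0\le\Delta\le\|\rho_{\hat S^{(I)}}\|^2=O_p(1)$, and $E_S^-\le E_S+\Delta/2$ for all $S$.

The rows in $I$ are independent of the reduced data. By (A.3), $H_S=o_p(1)$ uniformly on $\mathcal A_K^-$. By Proposition 2, $\rho_S$ is $O_p(1)$ there, and is constant on each class up to $o_p(1)$. So uniformly on $\mathcal A_K^-$,
$$u_S=u_S^-+o_p(1),\qquad E_S=E_S^-+\|\rho_S\|^2/2-\Delta/2+o_p(1).$$
Thus the two data sets have the same classes at bounded levels of $E_S$ or $E_S^-$. If the rivals $S_j$ and $S_l^-$ represent the same class, then
$$(r_{S_j})_I=\rho_{S_l^-}+o_p(1),\qquad E_{S_j}=E^-_{S_l^-}+\|\rho_{S_l^-}\|^2/2-\Delta/2+o_p(1).\tag{A.9}$$

*Step 2. Two descriptions of one observation.* Put $e_j=E_{S_j}/t$, with $e_j=\infty$ if $S_j$ does not exist. Define $e_j^-$ likewise. On the event $e_N\le K$, the vectors $\varepsilon/\sqrt n,m_{S_1},\dots,m_{S_N}$ are asymptotically orthonormal.

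Multiplying $(\varepsilon,Z)$ on the left by a uniformly random orthogonal matrix preserves its law, the rivals and the sequence $e$. It rotates the vectors just listed. Hence, on this event and given $e$, the first $\ell$ coordinates of $\varepsilon,\sqrt n\,m_{S_1},\dots,\sqrt n\,m_{S_N}$ are asymptotically independent standard normal. Since $r_S=t\varepsilon-m_S/a$,
$$\big(\varepsilon_i,(r_{S_j})_i\big)_{i\le\ell,\,j\le N}\xrightarrow{d}\big(\xi_i,\sqrt t\,U_{ij}\big)_{i\le\ell,\,j\le N},\quad\text{independently of }e.\tag{A.10}$$

Now take $I=\{1\}$. Give $e_j$ the mark $(r_{S_j})_1$, and give $e_j^-$ the mark $\rho_{S_j^-}$. From any subsequence, extract one along which $\varepsilon_1$ and both marked sequences converge jointly in distribution, allowing infinite values. Keep the same notation for the limits, write $\xi$ for the limit of $\varepsilon_1$, and discard points at infinity. Both limiting configurations are locally finite by Proposition 2. Given $\xi$, they have three properties.

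- **(F)** The marks of $e^-$ are i.i.d. with law $\nu_0=N(\xi,1-t)$, independently of $e^-$.
- **(B)** The marks of $e$ are i.i.d. with law $\nu_1=N(t\xi,t(1-t))$, independently of $e$.
- **(M)** Move each point of $e^-$ with mark $\rho$ up by $\rho^2/(2t)$, and shift the minimum to zero. The result is $e$ with its marks.

Property (F) follows from Proposition 2, since the first observation is independent of the reduced data. Property (B) is (A.10). For (M), apply (A.9) to sums of a continuous, compactly supported function over the marked points. These sums involve only $O_p(1)$ points, so the identity passes to the limit. Completing the square shows that
$$\nu_1(d\rho)\propto e^{-\rho^2/(2t)}\nu_0(d\rho).\tag{A.11}$$

*Step 3. Identifying the gaps.* We work given $\xi$. By (M), the two configurations have the same number of points. If this number were finite with positive probability, then (F) and (B) would give $\nu_0=\nu_1$, which is false. So there are infinitely many points.

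Let $\omega_j$ be the configuration $(e_l)_{l\ne j}$ shifted to have minimum zero. Let $x_j=e_j-\min_{l\ne j}e_l$, and let $\rho_j$ be the mark of $e_j$. Define the measure $\mathcal M(A)=E\,\#\{j:(x_j,\omega_j)\in A\}$. For nonnegative functions $f$ and $\chi$, consider
$$E\sum_jf\big(x_j-\rho_j^2/(2t),\omega_j\big)\chi(\rho_j).$$
By (B), it equals $\iint f(x-\rho^2/(2t),\omega)\chi(\rho)\,d\mathcal M\,d\nu_1$.

By (M), we may instead sum over the points of $e^-$. The argument of $f$ then depends only on $e^-$ and the marks of the *other* points. By (F), the expectation equals $\int\chi\,d\nu_0$ times a factor not depending on $\chi$. Comparing the two expressions through (A.11), we find that
$$e^{-w}\int f(x-w,\omega)\,d\mathcal M\quad\text{is the same for almost all }w>0.\tag{A.12}$$

Let $\Omega$ be a measurable set of configurations whose counts in each bounded interval are uniformly bounded. Then $\mathcal M(\cdot\times\Omega)$ is locally finite. By the Borel–Cantelli lemma, countably many such sets carry $\mathcal M$. Take $f(x,\omega)=e^{-x}f_0(x)1_\Omega(\omega)$ in (A.12), with $f_0$ continuous and compactly supported. It follows that $e^{-x}\mathcal M(dx\times\Omega)$ is translation invariant. Therefore
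$$\mathcal M(dx,d\omega)=e^x\,dx\,\Lambda(d\omega)$$
for some measure $\Lambda$. In particular, there are no ties.

The law of $(x_j,\omega_j)$ is the part of $\mathcal M$ on which exactly $j-1$ points of $\omega$ lie below $x$. So given $\omega_j$, the $j$th point has density proportional to $e^x$ between its neighbors. For $j=1$ the lower neighbor is $-\infty$.

Put $v_j=\exp(e_j-e_{j+1})$. We claim that, given $(v_l)_{l>j}$, the variables $y_l=\exp(e_l-e_{j+1})$, $l\le j$, are the order statistics of $j$ independent uniform variables. The case $j=1$ was just shown. Assume the claim for $j-1$, and let $\kappa$ be the law of $v_j$ given $(v_l)_{l>j}$. The conditional law of $y_1<\dots<y_j$ is then proportional to
$$dy_1\cdots dy_{j-1}\;y_j^{1-j}\kappa(dy_j).$$
Given the others, $y_j$ is uniform on $(y_{j-1},1)$, and $y_{j-1}$ takes arbitrarily small values. Hence $y^{1-j}\kappa(dy)$ is a multiple of Lebesgue measure on $(0,1)$, which proves the claim.

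The $v_j$ are thus independent $\mathrm{Beta}(j,1)$ variables, as are the ratios $\Gamma_j/\Gamma_{j+1}$. Every subsequential limit of $e$ therefore has the law of $(\log(\Gamma_j/\Gamma_1))_j$. Since $n\log\{\mathrm{RSS}(S_j)/\mathrm{RSS}(S_1)\}=2e_j+o_p(1)$, Theorem 1 follows.

*Step 4. Deletion.* By Step 1, $E_{\hat S^{(I)}}=O_p(1)$, so $\hat J_I=O_p(1)$. By (A.9), for each fixed $N$, on the event $\hat J_I\le N$ the index $\hat J_I$ minimizes
$$2e_j-\|(r_{S_j})_I\|^2/t,\qquad j\le N,$$
up to $o_p(1)$. By Theorem 1 and (A.10), these criteria converge jointly to those in (2.5), less $2\log\Gamma_1$. The limiting minimizers are unique. Letting $N\to\infty$ gives the joint convergence.

By Step 1 and Proposition 2, $u^-_{\hat S^{(I)}}$ is within $o_p(1)$ of $u_{S_{\hat J_I}}$. Lemma 1(a) transfers this to the fitted values, and Proposition 2 then gives (2.6). ∎

**Proof of Corollary 1.** The $J_i$ are i.i.d. given $\Gamma$. By exchangeability and Theorem 2,
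$$E\Pi_n^\ell=P(\hat J_1\ne1,\dots,\hat J_\ell\ne1)+o(1)\to E\Pi^\ell$$
for every $\ell$, so $\Pi_n\xrightarrow{d}\Pi$. Since $\zeta_{11}$ and $\zeta_{12}$ are unbounded, $0<\Pi<1$. The ratio $\Gamma_2/\Gamma_1$ is unbounded and independent of $(\Gamma_j/\Gamma_2)_{j\ge2}$, and $\Pi\to0$ as it grows. As $\Gamma_N/\Gamma_1\to1$, symmetry gives $1-\Pi\le1/N+o(1)$. This proves part 1.

Let $A$ be the inner expectation in (2.7), so that $1<A<\infty$. Condition on $\xi_1=y$, $U_{11}=U$ and $\Gamma_1$. The number of $j\ge2$ that beat the first index in (2.5) is then Poisson with mean $\Gamma_1(A-1)$. Averaging $e^{-\Gamma_1(A-1)}$ over $\Gamma_1$ gives $1/A$. This proves (2.7), and $0<\pi(y)<1$.

Write $U=\sqrt t\,y+\sqrt{1-t}\,\zeta$ with $\zeta$ fixed. As $|y|\to\infty$, Fatou's lemma gives $A\to\infty$. As $t\to1$, dominated convergence gives $A\to1$. As $t\to0$, we have $A\ge t^{-1/2}e^{-U^2/2}\to\infty$. Part 3 follows by bounded convergence. ∎

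**Proof of Theorem 3.**

*Step 1. Conditions (C.2) and (C.3).* We have $\log|\mathcal S|=k'\log(p/k')+O(k)$, which gives (C.2). Also $p/k'\to\infty$. By (A.1), for (C.3) it suffices to find $k'$ columns outside $S_*$ that fit $\varepsilon$ with squared error at most $tn+o_p(n)$.

First suppose that at least $cp$ independent standard normal columns are available. Form $k'$ disjoint groups of size $N$, where $\log N\sim\gamma n/k'$. From each group in turn, pick the column with the largest squared cosine with the current residual, and project it out of that residual. For a single column, $-\frac{n-1}2\log(1-\cos^2)$ has density at least $cx^{-1/2}e^{-x}$ on $(0,\infty)$, by the beta law of $\cos^2$. For any $\eta>0$, the maximum over a group thus exceeds $(1-\eta)\log N$ with probability tending to one. By Markov's inequality, this happens in all but $o_p(k')$ groups. The final squared residual is therefore at most $tn+o_p(n)$. The coefficient vector $b$ of this fit has bounded norm, by the singular value bound used in Lemma 1(a).

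For general $\Sigma$, we use a theorem of Bourgain and Tzafriri [2]. For each $\eta>0$ there is $c_\eta>0$ such that every $p\times p$ matrix with zero diagonal and norm at most one has a principal submatrix of order at least $c_\eta p$ and norm at most $\eta$. So a positive fraction of the standardized predictors outside $S_*$ have a correlation matrix within $\eta$ of the identity.

The design matrix of these predictors can be written as $\sqrt{1-\eta}\,X'+X''$. Here $X'$ is standard normal, and $X''$ is independent of it, with row covariance of norm at most $2\eta$. Build $b$ from $X'$ and $\varepsilon$ as above. The coefficients $b/\sqrt{1-\eta}$ then leave a residual of norm at most $\sqrt n\{\sqrt t+C\sqrt\eta+o_p(1)\}$. As $\eta$ is arbitrary, (C.3) holds.

*Step 2. Sure screening.* Let $|S|=k$ and $S\not\supset S_*$. Given the predictors in $S$, the variance of $\mathbf X_i^\top\beta$ is at least $cC_0^2$. Conditioning also on $\varepsilon$, we see that $\mathrm{RSS}(S)$ is stochastically at least $cC_0^2\chi^2(n-k)$. There are $e^{O(n)}$ such sets. A union bound shows that all of them have $\mathrm{RSS}(S)\ge c'C_0^2n$, with probability tending to one. This exceeds $\|\varepsilon\|^2$ for large $C_0$. The same argument applies without $I$, which proves part 2.

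*Step 3. Supports.* Under (C.5), the best subsets agree with the selections from $\mathcal S$ with probability tending to one. By the proof of Theorem 2, it remains to compare the supports of pairs $S,T\in\mathcal A_K$. Fix $\theta\in(0,1)$.

At most $\exp\{(2-\theta)\gamma n+o(n)\}$ pairs share $\theta k'$ or more variables outside $S_*$. The function $\psi$ is continuous with $\psi(0)=0$. So for small $\eta$, a union bound in (A.2) shows that no such pair lies in $\mathcal N$ with $|s_{ST}|\le\eta$, with probability tending to one. Models in different classes thus share $o_p(k')$ variables outside $S_*$.

If $S,T$ are in the same class, then $\|\hat\beta_S-\hat\beta_T\|=o_p(1)$ by the eigenvalue bounds. The part of $\hat\beta_S$ on $S\setminus T$ therefore has norm $o_p(1)$. By Lemma 1(a), $\mathrm{RSS}(S\cap T)\le tn+o_p(n)$. On the other hand, (A.1) and a union bound show that all supersets of $S_*$ with at most $(1-\theta)k'$ further variables have $\mathrm{RSS}\ge t^{1-\theta}n-o_p(n)$. Hence $|S\setminus T|<\theta k'$ with probability tending to one.

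This proves (3.1). Its error term is bounded, so by exchangeability its average absolute value over the $n$ single deletions tends to zero. Corollary 1 then gives the limit of the empirical distribution. ∎

**Proof of Theorem 4.** Fix $\ell$ and put
$$\tilde\varepsilon=\sqrt{n-\ell}\,(\varepsilon_1,\dots,\varepsilon_\ell)/\|(\varepsilon_{\ell+1},\dots,\varepsilon_n)\|.$$
In Theorem 2 we may replace $(\varepsilon_i)_{i\le\ell}$ by $\tilde\varepsilon$, since the difference is $o_p(1)$. For a family of models containing $S_*$, all statistics in (C.3), Theorems 1 and 2 and (3.1) are then invariant under two operations: scaling $\varepsilon$, and rotating the last $n-\ell$ rows of $(\varepsilon,Z)$. Their conditional law given $\varepsilon$ therefore depends only on $\tilde\varepsilon$, in the same way for every error distribution. The law of the ratio in (C.3) does not depend on the error distribution at all.

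Let $f$ be the joint density of $\ell$ errors. Dilation is continuous in $L^1$, so the law of $\tilde\varepsilon$ converges to $f$ in total variation. Approximate $f$ in $L^1$ by $\chi\varphi$, where $\varphi$ is the standard normal density on $\mathbb R^\ell$ and $\chi$ is continuous with compact support. Apply the normal case to a bounded continuous test function multiplied by $\chi(\tilde\varepsilon)$. Letting the approximation error tend to zero gives the stated limits with $(\xi_i)_{i\le\ell}\sim f$.

The proof of Corollary 1 and Step 2 of the proof of Theorem 3 do not use normality of the errors, so they apply unchanged. ∎
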